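# How many covariance products solve the Markowitz problem with several linear criteria and its dual?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-only Markowitz problem with the variance and a fixed number $k\ge2$ of linear criteria, together with its vectorial dual. The data are bounded by one. The covariance matrix is accessible only through matrix–vector products, and only these are counted.

Up to logarithmic factors, $\varepsilon^{-\alpha_k}$ products are sufficient, and in the worst case necessary, for a randomized method to reduce the duality gap to $\varepsilon$ for all weights at once with probability $2/3$. Here $\alpha_k=(k+4)/6$, with the single exception $\alpha_3=6/5$.

## 1. The portfolio problem and its dual

A market consists of $n$ securities with a positive semidefinite covariance matrix $\sigma$ and $k$ linear characteristics, the columns of an $n\times k$ matrix $\mu$. These may be expected return, dividend yield and sustainability, or $k$ competing forecasts of the return. Units are chosen so that

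$$0\le\mu_{il}\le1,\qquad \sigma_{ii}\le1. \tag{1}$$

Let $e=(1,\dots,1)^T$ and $\Delta=\{x\ge0:e^Tx=1\}$. The model of Markowitz (1952) becomes

$$(P)\qquad F(x)=(-\mu^Tx,\ x^T\sigma x)\to v\text{-}\min,\qquad x\in\Delta .$$

A *weight* is a vector $\lambda=(\lambda',\lambda_0)\in\mathbb R^k\times\mathbb R$ with positive entries of sum one. We write $f_\lambda=\lambda^TF$.

For $k=1$, Wanka (1999) introduced a vectorial dual and proved weak and strong duality. His dual extends directly to every $k$:

$$(P^*)\qquad G(y,z)=(z',\ z_0-y^T\sigma y)\to v\text{-}\max ,$$

where $y\in\mathbb R^n$ and $z=(z',z_0)$ must satisfy, for some weight $\lambda$,

$$\mu\lambda'+2\lambda_0\sigma y+(\lambda^Tz)e\le0. \tag{2}$$

Multiplying (2) by $x\in\Delta$ gives weak duality:

$$\lambda^T(F(x)-G(y,z))\ge\lambda_0(x+y)^T\sigma(x+y)\ge0. \tag{3}$$

In particular, $y=-x$ and $z=(w,\dots,w)$ satisfy (2) exactly when $w\le\min_i\nabla_if_\lambda(x)$. For this choice,

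$$\lambda^T(F(x)-G(y,z))=\nabla f_\lambda(x)^Tx-w. \tag{4}$$

For a convex quadratic function $\psi$ we therefore put $\operatorname{gap}_\psi(x)=\nabla\psi(x)^Tx-\min_i\nabla_i\psi(x)$.

## 2. Approximate strong duality and its cost

The covariance matrix enters $(P^*)$ only through $\sigma y$, so one product checks one dual point. How many products are needed to bring the primal and dual frontiers together everywhere?

**Definition 1.** An *$\varepsilon$-solution* is a rule that assigns to every weight $\lambda$ a portfolio $x\in\Delta$ and a pair $(y,z)$ satisfying (2), with $\lambda^T(F(x)-G(y,z))\le\varepsilon$.

**Definition 2.** A *method with $K$ products* knows $\mu$ and $\varepsilon$. It chooses at most $K$ vectors $y$, adaptively and possibly at random, and receives each $\sigma y$. Its output must be usable without further products. All other computation is exact and free.

Put

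$$\alpha_k=\max\Big\{\frac{k+4}{6},\ \frac{2k}{k+2}\Big\}\qquad(k\ge2).$$

Theorems 1 and 2 show that the worst-case cost of an $\varepsilon$-solution is $\varepsilon^{-\alpha_k}$, up to powers of $\ln(n/\varepsilon)$. By comparison, approximating a convex $k$-dimensional frontier takes of the order $\varepsilon^{-k/2}$ weights in general (cf. Dudley (1974)).

| $k$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| weights: $k/2$ | 1 | 3/2 | 2 | 5/2 | 3 | 4 |
| products: $\alpha_k$ | 1 | 6/5 | 4/3 | 3/2 | 5/3 | 2 |

For $k\ge3$, then, the vector problem can be solved with far less than one product per scalarization. The case $k=1$ is not covered by our theorems.

The nondominated surface for $k=2$ was computed exactly, from a known matrix, by Hirschberger et al. (2013). Approximate solution paths based on duality gaps appear in Giesen, Jaggi and Laue (2012).

The cost in products of a *single* problem has been studied closely. Karmarkar, O'Carroll and Sidford (2026) solve simplex-based matrix games with about $\varepsilon^{-2/3}$ products. Lower bounds are due to Kornowski and Shamir (2024) and, for randomized methods, to Wu and Fang (2026). Ouyang (2026) and Loginov et al. (2026) minimize convex quadratics on the $\ell_1$ ball with error $O(K^{-3})$. Even at this rate, treating the weights separately costs $\varepsilon^{-k/2-1/3}$. We know of no earlier determination of the cost of the whole frontier for $k\ge2$.

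Our lower bound uses Gaussian conditioning, as in Braverman et al. (2020), and the second moment method for sparse signals (cf. Ingster and Suslina (2003)). Adaptive methods were reduced to polynomial ones by Chewi et al. (2024) and Dereziński, Epperly and Meyer (2026), in dimensions polynomially larger than the number of products. Lemma 1 uses a relative entropy comparison that allows the number of products to be almost the dimension.

The upper bound draws on the following ideas:

- multilevel sampling (Heinrich (2001)) and anchored stochastic gradients (Johnson and Zhang (2013));
- deflation before random probing (Meyer et al. (2021));
- Gaussian sampling by matrix polynomials (cf. Chow and Saad (2014));
- exponential weights with an optimistic bias (Auer et al. (2002));
- charging products to what they reveal about the matrix (Karmarkar, O'Carroll and Sidford (2026)).

Throughout, constants may depend on $k$, $|\cdot|$ is the Euclidean norm, and $\Pi_Z$ is the orthogonal projection onto $Z$.

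## 3. The lower bound

**Theorem 1.** *Let $k\ge2$. There is a constant $c$ such that for every sufficiently small $\varepsilon$ there are $n\le\varepsilon^{-c}$ and $\mu\in[0,1]^{n\times k}$ with the following property. A method that returns an $\varepsilon$-solution with probability at least $2/3$ for every $\sigma$ obeying (1) needs at least $\varepsilon^{-\alpha_k}/\ln^c(1/\varepsilon)$ products.*

*The same holds if it has to return, for all weights, only an $\varepsilon$-optimal portfolio, or only the value $\min_\Delta f_\lambda$ with error at most $\varepsilon$.*

**Proof.** By (3) it suffices to prove the second assertion. Asymptotic statements refer to $\varepsilon\to0$, and "w.h.p." means with probability $1-o(1)$.

*Two random markets.* Let $\gamma=\varepsilon^{4/5}$ if $k=3$, and $\gamma=\varepsilon\ln^2(1/\varepsilon)$ otherwise. Choose $m\asymp\gamma^{-k/2}$ points $p_j\in[\frac12,1]^k$ with squared mutual distances at least $40k\gamma$. Put $L=\ln m$, $\beta=100\varepsilon$, $d=\lceil1/\varepsilon\rceil$ and

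$$\theta=\frac{\beta}{\sqrt\gamma},\qquad K=\Big\lfloor \frac{\min\{m,\ m^{1/3}\theta^{-4/3}\}}{L^{12}}\Big\rfloor,\qquad \rho=\frac{\min\{1,\theta\sqrt K\}}{L}.$$

Then $K\ge\varepsilon^{-\alpha_k}/\ln^{O(1)}(1/\varepsilon)$. We show that $K$ products are not enough.

Let $\Gamma$ be the random $m\times m$ matrix of Lemma 1 below. Let $n_0$ be a sufficiently high fixed power of $d$. Independently draw a standard Gaussian $m\times n_0$ matrix $Y$ and a uniform index $J\le m$.

In the *plain* market, $Y$ is left unchanged. In the *planted* market, we draw $d$ independent uniform column indices and add to each of these columns the vector

$$h=-\theta\rho^{-1}\sqrt m\,\Gamma^{-1}e_J.$$

The indices are distinct w.h.p. In both markets put $w_0=0$, $w_i=\rho m^{-1/2}\Gamma^{1/2}Ye_i$ and

$$b_j=\frac{k+|p_j|^2}{4k}\in[\tfrac14,\tfrac12],\qquad t^j=\frac{b_jp_j}{k}.$$

The securities are the pairs $(j,i)$ with $1\le j\le m$ and $0\le i\le n_0$. The matrix $\sigma$ is the Gram matrix of the vectors

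$$a_{ji}=\big(b_j,\ \sqrt\gamma\,\Gamma^{1/2}e_j+w_i\big).$$

The row of $\mu$ for $(j,i)$ is $p_j$, with its first entry lowered by $\beta/t^j_1$ if $i\ge1$. Thus $\mu$ is not random.

Before planting, and given $\Gamma$ satisfying (5), we have $\mathbb E|w_i|^2\le L^{-2}$, and $e_j^T\Gamma^{1/2}w_i$ has variance at most $\theta^2/L^2$. Since $\ln n=O(L)$, w.h.p.

$$\max_i|w_i|=o(1),\qquad \max_{i,j}|e_j^T\Gamma^{1/2}w_i|=o(\theta),$$

and the mean of the $d$ selected vectors $w_i$ has squared norm $o(\varepsilon)$. Planting adds $-\theta\Gamma^{-1/2}e_J$ to these vectors. Its squared norm is $O(\theta^2L)=o(\varepsilon)$. In particular, both markets satisfy (1) w.h.p.

*A correct answer distinguishes the markets.* Consider $f(x)=x^T\sigma x-(t^J)^T\mu^Tx$. It equals some $f_\lambda$ times a factor between $1$ and $2$. Let $x^*$ hold only the security $(J,0)$, and put $D_{ji}=\nabla_{ji}f(x^*)-\nabla_{J0}f(x^*)$. For $j\ne J$, w.h.p.

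$$D_{ji}\ge\frac{b_J}{2k}|p_j-p_J|^2-4\gamma-3\beta\ge\gamma-3\beta\ge\beta .$$

For $i\ge1$ we have $D_{Ji}=-\beta+o(\beta)$ if column $i$ is planted, and $D_{Ji}=\beta+o(\beta)$ otherwise.

In the plain market, convexity gives $f(x)\ge f(x^*)+0.9\beta(1-x_{J0})$. In the planted market it gives $f(x)\ge f(x^*)-1.1\beta(1-x_{J0})$, while equal weights on the planted securities $(J,i)$ achieve at most $f(x^*)-0.9\beta$.

Hence a $2\varepsilon$-optimal portfolio has $x_{J0}>1/2$ in the plain market and $x_{J0}<1/2$ in the planted one. An estimate of $\min f$ within $2\varepsilon$ also distinguishes them, because $f(x^*)$ is determined by $\Gamma$ and $J$.

*The products do not distinguish them.* A product $\sigma y$ can be assembled from one product $Yv$, then one product $z=\Gamma u$, and then $Y^Tz$. Let $Z$ be the span of these vectors $z$.

In the plain market $Y$ is independent of $\Gamma$. The run is therefore a method with $K$ products for $\Gamma$, and it is independent of $J$. Orthonormalize the vectors $u$, and add further queries if necessary, to obtain an $m\times K$ matrix $H$. Then $Z\subset\operatorname{range}\Gamma H$, so

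$$\sum_j|\Pi_Z\Gamma^{-1}e_j|^2\le\operatorname{tr}(H^T\Gamma^2H)^{-1}.$$

By (6), the average of $|\Pi_Zh|^2$ over $J$ is w.h.p. at most

$$O\big(L^5\max\{\theta^2,1/K\}\,K^{3/2}m^{-1/2}\big)=o(1).$$

Stop the run before any product $Y^Tz$ that would make $|\Pi_Zh|>1$. In the plain market this happens with probability $o(1)$.

Condition on $\Gamma$, $J$ and the method's random choices. Add the planted columns one at a time and apply Lemma 2 to each addition. The stopped runs in the two markets then have total variation distance

$$O\Big(d\big((1+K|h|^2)/n_0\big)^{1/4}\Big).$$

By (5), $|h|$ is w.h.p. bounded by a fixed power of $1/\varepsilon$. The distance is thus $o(1)$ by the choice of $n_0$.

So the laws of $(\Gamma,J,\text{output})$ in the two markets differ by $o(1)$. Success with probability $2/3$ would force a distance of at least $1/3-o(1)$. ∎

**Lemma 1.** *Let $m\to\infty$, $L=\ln m$ and $1\le K\le m/L^3$. There is a random positive definite $m\times m$ matrix $\Gamma$ such that w.h.p.*

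$$\Gamma_{jj}\le1,\qquad(\Gamma^2)_{jj}\le m/K\quad(j\le m),\qquad\|\Gamma^{-1}\|=O(L). \tag{5}$$

*Moreover, if a method adaptively multiplies $\Gamma$ by the orthonormal columns $v_1,\dots,v_K$ of a matrix $H$, then w.h.p., uniformly over all methods,*

$$\operatorname{tr}(H^T\Gamma^2H)^{-1}=O(L^3K^{3/2}m^{-1/2}). \tag{6}$$

**Proof.** We may assume that the method is deterministic.

*Step 1: the matrix.* Put $R_0=\lceil KL^2\rceil$ and $R_l=2^lR_0$, up to the first $l$ with $R_l\ge4m$. Divide $I_l=(\frac1{2R_l},\frac1{R_l}]$ into $R_l$ equal parts. Let $C=\operatorname{diag}(c_r)$ contain the right endpoints of all parts of all these intervals. Its order $R$ lies in $[4m,16m]$, and $c_r\ge1/(16m)$.

Let $X$ be a standard Gaussian $R\times m$ matrix and $\Gamma_0=X^TCX$. For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek (2001)). Hence the following hold w.h.p.:

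- All singular values of $X$ lie in $[\sqrt m/2,6\sqrt m]$.
- The at most $m/4$ rows belonging to levels with $R_l\le m/8$ form a matrix with least singular value at least $\sqrt m/4$.
- The part of each column in level $l$ has squared norm at most $2R_l$.

It follows that $\Gamma_0\succeq I/64$, $(\Gamma_0)_{jj}=O(L)$ and $(\Gamma_0^2)_{jj}\le36m|CXe_j|^2=O(m/R_0)$. Dividing $\Gamma_0$ by a large constant multiple of $L$ gives a matrix $\Gamma$ satisfying (5).

Split $CXv=z'+z''$, where $z'$ is the part in the levels with $R_l\le m/8$. Then $\sqrt m|z''|\le48|v|=O(|\Gamma_0v|)$ and $\sqrt m|z'|/4\le|\Gamma_0v|+6\sqrt m|z''|$. Therefore

$$\sqrt m\,|CXv|=O(|\Gamma_0v|)\quad\text{for all }v. \tag{7}$$

*Step 2: removing adaptivity.* Reveal $u_t=Xv_t$ together with the answer $X^TCu_t$. Before step $t$, let $U=\operatorname{span}(u_1,\dots,u_{t-1})$ and $Z=CU$. Given the past, the unobserved block of $X$ is still standard Gaussian. So $u_t$ is Gaussian with a known mean $\zeta_t=\Pi_ZXv_t\in Z$ and covariance $I-\Pi_Z$.

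Put $\tilde u_t=u_t+m^{-3}\Pi_Ug_t$ with a fresh standard Gaussian vector $g_t$, and let $\tilde U_t=(\tilde u_1,\dots,\tilde u_t)$. The spans are unchanged, and the conditional covariance becomes $\Sigma_t=I-\Pi_Z+m^{-6}\Pi_U$.

For a unit vector $u\in U$ we have $|\Pi_Zu|\ge u^TCu/|Cu|\ge1/(16m)$. The determinant of $\Sigma_t$ is $m^{-6(t-1)}$ times the product of the squared cosines of the principal angles between $U$ and $Z$. Hence

$$\operatorname{tr}\Sigma_t\le R,\qquad-\ln\det\Sigma_t=O(KL).$$

Choose, as a function of the past, $\nu_t\in m^{-2}\mathbb Z^{t-1}\cap[-m^2,m^2]^{t-1}$ with $|C\tilde U_{t-1}\nu_t-\zeta_t|\le1$. By Step 1 this is w.h.p. possible at every step, since the exact coefficient vector has norm $O(m)$. If it is impossible, set $\nu_t=0$ and use fresh standard Gaussian vectors $\tilde u_t$ from then on.

Let $\mathbb P$ be the law of $(\nu_t,\tilde u_t)_{t\le K}$. Define a second law $\mathbb Q$ as follows: the $\nu_t$ are independent and uniform on their grids, and $\tilde u_t$ is $C\tilde U_{t-1}\nu_t$ plus an independent standard Gaussian vector.

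At each step the choice of $\nu_t$ contributes $O(KL)$ to the relative entropy. The Gaussian vector contributes at most $\frac12(1-\ln\det\Sigma_t)$. The chain rule and convexity give $\mathrm{KL}(\mathbb P\|\mathbb Q)=O(K^2L)$. For every event $\mathcal B$ we have $\mathbb P(\mathcal B)\ln(1/\mathbb Q(\mathcal B))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$. Thus

$$\mathbb Q(\mathcal B)\le e^{-K^2L^2/4}\quad\Longrightarrow\quad\mathbb P(\mathcal B)=O(1/L). \tag{8}$$

*Step 3: a polynomial.* Work under $\mathbb Q$ with the $\nu_t$ fixed. They form the columns of a strictly upper triangular $K\times K$ matrix $N$. The rows $\tilde u^{\,r}$ of $\tilde U=\tilde U_K$ are independent, and each is a standard Gaussian row times $(I-c_rN)^{-1}$.

Fix a $K\times j$ matrix $S$ with orthonormal columns, and complete it by $S_\perp$ to an orthogonal matrix. Since $\det(I-cN)=1$, Jacobi's identity shows that the covariance matrix of $\tilde u^{\,r}S$ has determinant $\varphi(c_r)$, where

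$$\varphi(c)=\det\big(S_\perp^T(I-cN)(I-cN)^TS_\perp\big).$$

This polynomial has degree at most $2(K-j)$. It satisfies $\varphi(0)=1$, and $0<\varphi\le m^{8K}$ on $[0,1]$.

Put $a_0=j^2/(16K^2R_0)$ and $c_0=\kappa a_0$, where $\kappa$ is a small absolute constant. Suppose that $c_0\ge1/m$. Let

$$\chi(c)=\ln\big(1+(c/c_0)^j\varphi(c)\big),$$

and let $\bar\chi_l$ be its mean value on $I_l$. We claim that

$$\bar\chi_l\ge4j+K2^{-l}\quad\text{for some }l. \tag{9}$$

For $0<a<b$, the Poisson–Jensen inequality for the complement of $[a,b]$ (cf. Ransford (1995)) states that

$$\ln\varphi(0)\le\int_a^b\frac{\sqrt{ab}\ \ln\varphi(c)}{\pi c\sqrt{(c-a)(b-c)}}\,dc+\deg\varphi\cdot\ln\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$

The kernel is a probability density. Average over $a\in[a_0,2a_0]$ and $b\in I_0$. Since $a\le b/4$, the last term is $O(K\sqrt{a_0R_0})=O(j)$. The averaged density is $O(\sqrt{a_0}\,c^{-3/2})$. It is supported in $[a_0,1/R_0]$, where $\ln\varphi\le\chi-j\ln(1/\kappa)$.

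If (9) failed, then $\chi\ge0$ would give

$$j\ln(1/\kappa)\le O(j)+O\Big(\sum_{R_l\le1/a_0}\sqrt{a_0R_l}\,(4j+K2^{-l})\Big)=O(j),$$

with absolute constants. For small $\kappa$ this is false, which proves (9).

*Step 4: conclusion.* Take $l$ as in (9). On $[0,1]$ the function $\chi$ has at most $2K$ monotone pieces and is $O(KL)$. Its total variation is therefore $O(K^2L)$, so

$$\sum_{c_r\in I_l}\chi(c_r)\ge R_l\bar\chi_l-O(K^2L).$$

If $\|C\tilde US\|_F^2\le2jc_0$, then $\sum_{c_r\in I_l}(c_r/c_0)|\tilde u^{\,r}S|^2\le4jR_l$. A centered Gaussian vector $g$ with covariance $\Sigma$ satisfies $\mathbb Ee^{-|g|^2/2}=\det(I+\Sigma)^{-1/2}\le(1+\det\Sigma)^{-1/2}$. By Markov's inequality, the event has probability at most

$$\exp\Big(2jR_l-\tfrac12\sum_{c_r\in I_l}\chi(c_r)\Big)\le\exp\big(-\tfrac12K^2L^2+O(K^2L)\big).$$

Take the union over $j$ and over an $m^{-3}$-net of the matrices $S$, which has $e^{O(K^2L)}$ elements. By (8), w.h.p. none of these events occurs under $\mathbb P$.

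W.h.p. also $\|\tilde U-XH\|=O(m^{-2})$ and $\|\tilde U\|\le m$. Hence the $j$-th smallest squared singular value of $CXH$ is at least $c_0/2$ whenever $c_0\ge1/m$. By (7) and $\Gamma_0\succeq I/64$, for every $j$ the $j$-th smallest eigenvalue of $H^T\Gamma_0^2H$ is

$$\Omega\big(\max\{1,\ mj^2/(K^2R_0)\}\big).$$

The reciprocals sum to $O(K\sqrt{R_0/m})$. Rescaling to $\Gamma$ gives (6). ∎

**Lemma 2.** *Let $h\in\mathbb R^m$, and let $Y$ be a fixed $m\times n_0$ matrix plus a standard Gaussian one. An observer makes a bounded number of adaptive products $Yv$ and $Y^Tz$, at most $K$ of them of the first kind. Suppose that the span $Z$ of the vectors $z$ always satisfies $|\Pi_Zh|\le1$. Then adding $h$ to a uniformly chosen column of $Y$ changes the law of the observations by $O(((1+K|h|^2)/n_0)^{1/4})$ in total variation.*

**Proof.** Put $\vartheta=((1+K|h|^2)/n_0)^{1/2}$. We may assume $\vartheta\le1$. Let $W$ be the span of the vectors $v$. The observations determine the orthogonal projection $Y-(I-\Pi_Z)Y(I-\Pi_W)$ of $Y$.

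Under the unchanged law, the likelihood ratio for column $i$ is therefore $\mathcal L_i=\exp(M_i-\frac12\langle M_i,M_i\rangle)$. Here the $M_i$ are martingales with conditionally jointly Gaussian increments and predictable covariation

$$\langle M_i,M_{i'}\rangle=|\Pi_Zh|^2\delta_{ii'}+|h-\Pi_Zh|^2(\Pi_W)_{ii'}.$$

Stop $M_i$ before a product that would make $|h|^2(\Pi_W)_{ii}>\vartheta$. Since $\operatorname{tr}\Pi_W\le K$, at most $\vartheta n_0$ indices are stopped. The stopped ratios satisfy $\mathbb E\tilde{\mathcal L}_i=1$ and $\mathbb E\tilde{\mathcal L}_i\tilde{\mathcal L}_{i'}\le e^{\delta_{ii'}+\vartheta}$, so their average has variance $O(\vartheta)$.

By the Cauchy–Schwarz inequality, the stopped indices contribute $O(\sqrt\vartheta)$ to this average in expectation. The total variation distance is thus

$$\mathbb E\Big(1-n_0^{-1}\sum_i\mathcal L_i\Big)_+=O(\sqrt\vartheta).\qquad∎$$

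## 4. Solving many scalar problems together

In this section $Q=A^TA$ is accessible through products, and the columns $a_i$ of $A$ have norm at most one. The factor $A$ appears only in the analysis. The parameters $m$, $1/\gamma$ and $1/\tau$ are polynomially bounded in $1/\varepsilon$, and $\tilde O$ hides powers of $\ln(n/\varepsilon)$.

Two subroutines may fail: the power method and the averaging in Proposition 1. At a logarithmic cost, each failure probability can be made an arbitrarily high power of $\varepsilon/n$. We analyse the process in which failed outputs are replaced by correct ones, and account for the difference in Section 5.

*Deflation.* If products $Qy$ have been stored and $P$ projects onto the span of the vectors $Ay$, then $A^TPA$ is known. With $A'=(I-P)A$, a product with $Q'=A'^TA'$ costs one product with $Q$.

Let $D$ be a known matrix, $M=A'DD^TA'^T$ and $\Lambda\ge1$. If $M\ne0$, the power method with a random start finds, with $\tilde O(1)$ products, a vector $y$ such that $v=A'y$ is a unit vector with $v^TMv\ge\|M\|/2$ (Kuczyński and Woźniakowski (1992)). If $v^TMv\ge\Lambda/2$, we *deflate*, replacing $P$ by $P+vv^T$. Otherwise we know that $M\preceq\Lambda I$.

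*Probing.* Suppose $M\preceq\Lambda I$. The function $(1+t)^{-1/2}$ is analytic and bounded by $\sqrt2$ in the ellipse through $-1/2$ with foci $0$ and $\Lambda$. Truncating its Chebyshev series gives a polynomial $q$ of degree $O(\sqrt\Lambda\ln2\Lambda)$ with

$$|tq(t)^2-t/(1+t)|\le1/(2+2\Lambda)\quad\text{on }[0,\Lambda].$$

Then $r(t)=1-tq(t)^2$ satisfies

$$0\le r(t)\le1,\qquad t\,r(t)^2\le1\qquad(0\le t\le\Lambda). \tag{10}$$

Let $u_1,\dots,u_m$ be known vectors and $h_j=A'u_j$. With a standard Gaussian vector $g$ and independent random signs $s_j$, put

$$\xi=A'D\,q(D^TQ'D)\,g,\qquad\xi'=r(M)\sum_js_jh_j .$$

Both vectors are orthogonal to the range of $P$. We obtain $A^T\xi$ and $A^T\xi'$ with $\tilde O(\sqrt\Lambda)$ products, since $r(M)A'=A'r(DD^TQ')$. The covariance of $\xi$ is $I-r(M)$. Consequently the $mn$ computable numbers

$$T_{ji}=\langle h_j,\xi\rangle\langle a_i,\xi\rangle+s_j\langle a_i,\xi'\rangle\quad\text{satisfy}\quad\mathbb ET_{ji}=(Q'u_j)_i. \tag{11}$$

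**Proposition 1.** *Let $u_1,\dots,u_m$ be known vectors, let $N=\gamma/\tau^2\ge1$, and put $\omega=\sum_j|Au_j|^2/(m\gamma)$. With*

$$\tilde O\big((1+\omega)\min\{m,\ m^{1/3}N^{2/3}\}\big)$$

*products, all vectors $Qu_j$ can be estimated with entrywise error at most $\tau(1+|Au_j|^2/\gamma)^{1/2}$.*

**Proof.** If $m\le N$, compute the products exactly. Otherwise take $\Lambda=(m/N)^{2/3}$ and $D=\gamma^{-1/2}(u_1,\dots,u_m)$. Each deflation lowers $\operatorname{tr}M$ by at least $\Lambda/2$. So $M\preceq\Lambda I$ is reached after at most $2\omega m/\Lambda$ deflations.

Now $\sum_jh_jh_j^T=\gamma M$. By (10), $\langle a_i,\xi'\rangle$ is a sum with random signs of variance at most $\gamma$. The first term in (11) is a product of centered Gaussian variables with variances at most $|h_j|^2$ and $1$.

Thus $T_{ji}$ is subexponential with parameter $O((\gamma+|Au_j|^2)^{1/2})$. By Bernstein's inequality, the mean of $\tilde O(N)$ independent copies has the required accuracy for all $i,j$. Add the known vector $A^TPAu_j$. The cost follows from $m/\Lambda=N\sqrt\Lambda=m^{1/3}N^{2/3}$. ∎

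**Proposition 2.** *Let $0<\gamma\le1$. For $j\le m$ let*

$$\psi_j(x)=|A(x-x_j^0)|^2+c_j^Tx,$$

*where $x_j^0\in\Delta$ and $c_j\in[-5,5]^n$ are known and $\psi_j(x_j^0)\le\min_\Delta\psi_j+6\gamma$. With an expected number of $\tilde O(\gamma^{-1}+m^{1/3}\gamma^{-2/3})$ products, one obtains $\bar x_j\in\Delta$ with*

$$\mathbb E\sum_j\operatorname{gap}_{\psi_j}(\bar x_j)\le m\gamma/100.$$

**Proof.** Let $\eta$ be a small absolute constant. The $O$-constants up to (15) do not depend on it. Put $N=\lceil\ln(2n)/(\eta^2\gamma)\rceil$ and $\Lambda=\max\{1,(m\gamma)^{2/3}\}$.

Start with $P=0$ and $S_{ji}=0$. At all times define $x_j\in\Delta$ and $\Phi_j$ by

$$x_{ji}=n^{-1}\exp\big(\Phi_j-\eta S_{ji}-|Pa_i|^2\big).$$

Let $D=\operatorname{diag}\big(\sum_j(x_j+x_j^0)\big)^{1/2}$ and $u_j=x_j-x_j^0$. Perform $N$ rounds, each consisting of two steps.

1. Deflate, updating $x_j$ and $D$ each time, until $M\preceq\Lambda I$ is known.
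2. Probe once and add to $S_{ji}$ the number
$$\hat\ell_{ji}=c_{ji}+2(A^TPAu_j)_i+2T_{ji}-4\eta\langle a_i,\xi'\rangle^2 .$$

Let $\bar x_j$ be the mean of the $N$ portfolios $x_j$ at which we probed.

*The errors.* Write $\ell_j=\nabla\psi_j(x_j)$, $\delta_{ji}=\hat\ell_{ji}-\ell_{ji}$ and $V_i=\mathbb E\langle a_i,\xi'\rangle^2$. Expectations in this paragraph are conditional on the past. Jensen's inequality gives $\sum_jh_jh_j^T\preceq2M$, so (10) yields

$$V_i\le2,\qquad\sum_{j,i}x_{ji}V_i\le\sum_jh_j^Tr(M)Mr(M)h_j\le\sum_j|h_j|^2. \tag{12}$$

For small $\eta$ we also have

$$\mathbb Ee^{\eta\delta_{ji}}\le e^{O(\eta^2|h_j|^2)},\qquad\mathbb Ee^{-2\eta\delta_{ji}}\le1+O\big(\eta^2(|h_j|^2+V_i)\big). \tag{13}$$

To see this, note that the two terms in (11) are independent. The first is subexponential with parameter $O(|h_j|)$, and $|h_j|\le2$. The second is a constant of modulus at most $|h_j|$ plus a symmetric variable $\nu$. Therefore

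$$2\eta\nu-4\eta^2\langle a_i,\xi'\rangle^2\le2\eta\nu-\tfrac12(2\eta\nu)^2+4\eta^2|h_j|^2.$$

The first bound in (13) now follows from $\cosh t\le e^{t^2/2}$. The second follows from the Cauchy–Schwarz inequality, because $\nu$ and $\langle a_i,\xi'\rangle$ are subgaussian with variance parameter $V_i\le2$.

*The potential.* We follow $\Phi_j-\eta\psi_j(x_j)$, omitting the index $j$. A deflation raises $\Phi$ by

$$\phi=-\ln\sum_ix_ie^{-\langle v,a_i\rangle^2}\ge\tfrac12\sum_ix_i\langle v,a_i\rangle^2. \tag{14}$$

It moves $x$ by at most $2\phi$ in the $\ell_1$ norm. Since $\|\nabla\psi\|_\infty\le9$, the potential rises by at least $\phi/2$ when $\eta\le1/36$.

Step 2 takes $x$ to some $x^+$ and changes $\Phi$ by $\eta\hat\ell^Tx^++\mathrm{KL}(x^+\|x)$. By Pinsker's inequality,

$$\psi(x^+)-\psi(x)-\ell^T(x^+-x)=|A(x^+-x)|^2\le2\,\mathrm{KL}(x^+\|x).$$

So the potential changes by at least

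$$\eta\ell^Tx+\eta\delta^Tx^++\tfrac12\mathrm{KL}(x^+\|x)\ \ge\ \eta\ell^Tx-\tfrac12\ln\sum_ix_ie^{-2\eta\delta_i},$$

where the last step is the Gibbs variational inequality.

Initially $\Phi=0$, and at the end $\Phi\le\eta\min_iS_i+1+\ln n$. Index the rounds by $t$. The first bound in (13) gives an exponential supermartingale for each $i$, whence

$$\mathbb E\max_i\eta\sum_t\delta^t_i\le\ln n+O\Big(\eta^2\,\mathbb E\sum_t|h^t|^2\Big).$$

Put $\mathcal R_j=\sum_t(\ell_j^t)^Tx_j^t-\min_i\sum_t\ell_{ji}^t$. Let $\mathcal D_j$ be the sum of the increments (14). Summing over all rounds and all $j$, and using (12) and (13), we get

$$\mathbb E\sum_j\big(\eta\mathcal R_j+\tfrac12\mathcal D_j\big)\le O(m\ln2n)+O\Big(\eta^2\,\mathbb E\sum_{j,t}|h_j^t|^2\Big). \tag{15}$$

*Conclusion.* The hypothesis on $x_j^0$ gives

$$|h_j|^2\le|Au_j|^2=\ell_j^Tu_j-\psi_j(x_j)+\psi_j(x_j^0)\le\ell_j^Tu_j+6\gamma. \tag{16}$$

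Hence $\sum_t|h_j^t|^2\le\mathcal R_j+6\gamma N$. Also $\mathcal R_j\ge N\operatorname{gap}_{\psi_j}(\bar x_j)\ge0$, because $\nabla\psi_j$ is affine and $\nabla\psi_j(x)^Tx$ is convex.

For small $\eta$, (15) therefore implies $\mathbb E\sum_j(\eta\mathcal R_j+\mathcal D_j)=O(m\ln2n)$ with an absolute constant. The expected sum of the gaps is $O(\eta m\gamma)$, which is at most $m\gamma/100$ once $\eta$ is small enough.

The deflation vectors are orthonormal, so $\sum_v\sum_{j,i}x_{ji}^0\langle v,a_i\rangle^2\le m$. By (14), their number is at most $(2m+4\sum_j\mathcal D_j)/\Lambda$. The expected cost is thus $\tilde O(m/\Lambda+N\sqrt\Lambda)$, as asserted. ∎

## 5. The upper bound

**Theorem 2.** *Let $k\ge2$ and $0<\varepsilon\le1/2$. There is a randomized method with $O(\varepsilon^{-\alpha_k}\ln^{O(1)}(n/\varepsilon))$ products which, for every market satisfying (1), returns an $\varepsilon$-solution with probability at least $2/3$.*

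**Proof.** If $\lambda_0\le\varepsilon$, let $x$ hold a security maximizing $(\mu\lambda')_i$. Take $y=0$ and let every entry of $z$ be $-\max_i(\mu\lambda')_i$. Then (2) holds and the gap is at most $\varepsilon$.

For the other weights, we run the following construction once for each $s\in\{1,\frac12,\frac14,\dots\}$ with $s>\varepsilon/2$. Put

$$Q=\frac{s\sigma+\frac12\mu\mu^T}{k},\qquad\psi_p(x)=x^TQx-\frac{p^T\mu^Tx}{k},\qquad p\in[0,2]^k,$$

and write $\operatorname{gap}_p$ for the gap of $\psi_p$. This is the parametrization of Minty (1962). We have $Q_{ii}\le1$ and $|\mu^Tu|^2\le2k|Au|^2$. Consequently

$$\|p-p'\|_\infty\le\sqrt\gamma\quad\Longrightarrow\quad|(p-p')^T\mu^Tu|/k\le\sqrt{2\gamma}\,|Au|. \tag{17}$$

*Refining the grid.* Level $l$ has $\gamma=4^{-l}$ and uses the grid of mesh $\sqrt\gamma$ in $[0,2]^k$, which has $m=O(\gamma^{-k/2})$ points. The last level $l^*$ is the first with $\gamma\le\varepsilon/(4k)$. Put $\tau=10^{-4}\,4^{-l^*}/(l^*+1)$.

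For each grid point $p$ of level $l$ we construct $x_p\in\Delta$ and a vector $d_p$ with

$$\operatorname{gap}_p(x_p)\le\gamma,\qquad\|d_p-Qx_p\|_\infty\le3(l+1)\tau\le\gamma/1000. \tag{18}$$

Let $p'$ be a nearest point of the preceding grid, and put $x^0=x_{p'}$ and $d^0=d_{p'}$. By (17) and (18), for $x\in\Delta$ and $u=x-x^0$,

$$\psi_p(x)-\psi_p(x^0)\ge|Au|^2-4\gamma-\sqrt{2\gamma}\,|Au|\ge-5\gamma .$$

At level $0$ the bound $-5\gamma$ holds for any $x^0$, and we compute $d^0=Qx^0$ exactly. As in (16), it follows that

$$|A(x-x^0)|^2\le\operatorname{gap}_p(x)+5\gamma. \tag{19}$$

Apply Proposition 2 to all grid points, with $c=2d^0-\mu p/k$. Using $d^0$ instead of $Qx^0$ changes gaps and differences of values by at most $4\gamma/1000$. The hypotheses therefore hold, and the outputs satisfy $\mathbb E\sum_p\operatorname{gap}_p(\bar x_p)\le m\gamma/50$.

Next apply Proposition 1 to the vectors $\bar x_p-x^0$. By (19), $\mathbb E\omega\le6$. Adding $d^0$ to the estimates gives estimates $d_p$ of $Q\bar x_p$. By (19), the gap computed from $d_p$ differs from the true gap by at most $(\gamma+\operatorname{gap}_p(\bar x_p))/100$.

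Accept $\bar x_p$ if its computed gap is at most $\gamma/2$. Its true gap is then at most $\gamma$, and the new estimation error is at most $\sqrt7\,\tau$. So (18) holds.

Every candidate with true gap at most $\gamma/4$ is accepted. In expectation, at most a tenth of the points therefore remain. We repeat the procedure on these, which takes $O(\ln2m)$ repetitions in expectation.

*The cost.* The expected cost of a level is

$$\tilde O\Big(\gamma^{-1}+\gamma^{-(k+4)/6}+\min\big\{\gamma^{-k/2},\ \gamma^{(4-k)/6}\varepsilon^{-4/3}\big\}\Big),$$

where $\gamma=\Omega(\varepsilon)$. Since $k\ge2$, the first two terms are $O(\varepsilon^{-(k+4)/6})$. So is the third if $k\ge4$.

If $k<4$, the two expressions in the minimum are monotone in opposite directions. They meet at $\gamma=\varepsilon^{4/(k+2)}$ with value $\varepsilon^{-2k/(k+2)}$. The total expected cost is thus $\tilde O(\varepsilon^{-\alpha_k})$.

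Stop after ten times this bound. The process has then finished with probability at least $9/10$. The failure probabilities of the subroutines can be chosen to sum to at most $1/10$.

*All weights.* On the last grid, extend $x_p$ and $d_p$ to $[0,2]^k$ by multilinear interpolation. Write $p=\sum\pi_\nu p_\nu$ with the vertices $p_\nu$ of its cell and their interpolation coefficients $\pi_\nu$, and put $u_\nu=x_{p_\nu}-x_p$. The term $-\min_i\nabla_i\psi_p(x)$ is jointly convex in $(p,x)$. Expanding the remaining quadratic term and using (17) gives

$$\operatorname{gap}_p(x_p)\le\sum_\nu\pi_\nu\Big(\operatorname{gap}_{p_\nu}(x_{p_\nu})-2|Au_\nu|^2+\sqrt{2\gamma}\,|Au_\nu|\Big)\le\tfrac54\gamma .$$

The estimate $\|d_p-Qx_p\|_\infty\le\gamma/1000$ also persists.

Given a weight with $\lambda_0>\varepsilon$, choose $s$ with $s\le\lambda_0<2s$ and put $t=s\lambda'/\lambda_0\in[0,1]^k$. The continuous map $p\mapsto t+\mu^Tx_p$ sends $[0,2]^k$ into itself. By Brouwer's theorem it has a fixed point $p$. At $x=x_p$,

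$$\nabla f_\lambda(x)=\frac{k\lambda_0}{s}\,\nabla\psi_p(x).$$

So $\operatorname{gap}_{f_\lambda}(x)\le3k\gamma$, and $d_p$ determines $\nabla f_\lambda(x)$ with entrywise error at most $k\gamma/100$.

Let $w$ be the least entry of this estimate minus $k\gamma/100$. Then $y=-x$ and $z=(w,\dots,w)$ satisfy (2). By (4), the duality gap is at most $4k\gamma\le\varepsilon$. No further product was used. ∎

**Remark.** Suppose that one can also multiply by a factor of $\sigma$ and by its transpose, for example by a matrix of centered return scenarios. Then $\xi$ in (11) can be a standard Gaussian vector, with $\xi'=0$ and no deflation. A level costs $\tilde O(\gamma^{-1}+\min\{\gamma^{-k/2},\gamma/\varepsilon^2\})$, and the total is $\tilde O(\varepsilon^{-2k/(k+2)})$. By Theorem 1, for $k\ge5$ access to such a factor is polynomially more powerful than access to $\sigma$ alone.
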